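# Multivariate M-Regression without a Support Condition: Optimal Boundary Rates and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Guerre (2015) bound the bias and variance of local polynomial M-estimators over the whole covariate support, under a geometric condition that excludes cusps and thin sets. We study when all conditions on the covariate can be dropped. The M-regression function lies in a known Hölder ball of order $s$ on $\mathbb R^d$. The loss is convex, its score satisfies two second moment bounds, and the conditional risk has a bounded Lipschitz second derivative which is bounded below at the minimum. If $s\le 1$ or $s>(d-1)/2$, and so for every $s$ when $d\le3$, we construct estimators of the function and its derivatives which attain the minimax error of Gaussian mean regression up to a constant factor. The constant is the same for all designs, locations and sample sizes. At $s=(d-1)/2$ the bound holds up to a logarithmic factor. If $1<s<(d-1)/2$, it fails for quantile regression: on some compact support with a uniform covariate, every estimator loses a power of the sample size along a subsequence.

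*Keywords*: Boundary effect; Cusp; Modulus of continuity; Quantile regression; Bias correction; Minimax rate.

## 1 Introduction

Many regression problems call for an estimate where the covariate support is thin. In a regression discontinuity design with several forcing variables, the target lies on the frontier of two regions whose shape is set by an assignment rule. The accuracy available at such a point depends on the surrounding geometry. It is natural to ask whether it also depends on the loss function, for instance on whether a median or a mean is estimated.

Fan and Guerre (2015) treat general losses when the covariate density is bounded away from zero and every neighborhood of a support point contains a ball of comparable radius inside the support (their Assumption X). Their Theorems 3.1 and 3.4 show that the local polynomial estimator of a derivative $\mu^{(\pi)}$ has a bias of order $h^{s-|\pi|}$ and an asymptotic variance of order $1/(nh^{d+2|\pi|})$ over the whole support. For means and quantiles this gives the uniform rate $(\log n/n)^{(s-|\pi|)/(2s+d)}$. Kong, Linton and Xia (2010), Guerre and Sabbah (2012) and Cattaneo, Feng and Shigida (2024) also obtain uniform results for nonquadratic losses under regular designs.

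Irregular designs are better understood in linear problems. Audibert and Tsybakov (2007) use a lower bound on local volumes in place of interior balls. Guerre (2000) and Gaïffas (2005) allow degenerate designs in mean regression. For densities on a known domain, Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) obtain pointwise minimax rates at several kinds of cusps. The most general benchmark is due to Donoho (1994): in Gaussian regression with any design, the minimax error is a modulus of continuity, and a linear estimator attains it up to a constant. That estimator relies on exact cancellations between positive and negative weights. In quantile regression each score is multiplied by an unknown conditional density, which destroys these cancellations. The local median reduction of Brown, Cai and Zhou (2008) avoids the difficulty for equispaced designs and identically distributed errors.

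Our first contribution is to remove Assumption X altogether when $s\le1$ or $s>(d-1)/2$. Under Assumptions R and S below, Theorem 3.2 attains the Gaussian modulus for every design, location, derivative and confidence level $1-e^{-k}$. The support is unknown, and the error distribution may change arbitrarily from one observation to the next within Assumption R. Proposition 4.2 gives a version which is uniform in the location. Under Assumption X, it recovers the uniform rate above for all $s$ and $d$.

Our second contribution is to show that the threshold $(d-1)/2$ cannot be lowered. For $1<s<(d-1)/2$, Theorem 3.4 exhibits a support on which quantile regression under Assumption R is polynomially harder than mean regression. When $s=(d-1)/2>1$, our upper and lower bounds differ by a logarithmic factor, and we do not close this gap.

The proof has two parts. The first shows that, at a suitable bandwidth, all but a few design points lie near a set of dimension $d-1$. The second is an iterated bias correction which restores the cancellations without estimating any individual conditional density consistently. Several ingredients are borrowed. The initial weights come from optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). The bandwidth resembles the stopping scales of Fefferman (2005). Correcting a pilot on independent subsamples is in the spirit of Robins, Li, Tchetgen and van der Vaart (2008) and Newey and Robins (2018); see Hirshberg and Wager (2021) and Giessing and Wang (2023) for corrections by balancing weights. The telescoping of density estimates is a multilevel device as in Giles (2008), and the final median is that of Nemirovsky and Yudin (1983).

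Our estimator is not the ordinary local polynomial fit, which can be inconsistent without Assumption X (Example 1). It uses the constants in our assumptions. We prove error bounds only, and do not extend the limit distributions, the linear representation or the uniformity in the quantile level of Fan and Guerre (2015).

Section 2 gives the set-up and two examples. Section 3 contains the main results. Section 4 covers random designs and uniform rates, Section 5 concludes, and Section 6 holds the proofs.

Throughout, $p$ is the largest integer strictly smaller than $s$, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $U(z)$ lists the monomials $z^\pi$, $|\pi|\le p$. In any dimension, $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 1 near the origin and supported in $\{\max_j|z_j|<1/2\}$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $d$, $s$ and the constants $L$ and $M$ below.

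## 2 M-Regression, the Modulus of Continuity, and Motivating Examples

We observe $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$. The $X_i$ are arbitrary and need not be distinct. Probabilities are conditional on them unless a design distribution is named. For a loss $\rho$, the M-regression function satisfies
$$\mu(X_i)=\arg\min_t\mathbb E\left[\rho(Y_i-t)-\rho(Y_i)\right].$$
The target is $\mu^{(\pi)}(x)$, where $x\in\mathbb R^d$ and $|\pi|\le p$.

Let $\Sigma$ be the set of functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are $(s-p)$-Hölder with constant $L$. For a finite measure $\nu$, the modulus of continuity is
$$\omega_\pi(x;\nu)=\sup\left\{g^{(\pi)}(x):\ g\in\Sigma,\ \int g^2d\nu\le1\right\}.\tag{1}$$
It is nonincreasing in $\nu$. Rescaling $g$, and trying multiples of $(z-x)^\pi\chi(z-x)$, gives
$$\omega_\pi(x;\nu/b)\le b^{1/2}\omega_\pi(x;\nu)\quad(b\ge1),\qquad c\left(1+\nu(\mathbb R^d)\right)^{-1/2}\le\omega_\pi(x;\nu)\le L.\tag{2}$$
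We write $\nu_n=\sum_{i=1}^n\delta_{X_i}$ for the counting measure of the design.

**Example 1: A cusp.** Let $X$ be uniform on $\mathcal X_a=\{0\le z_1\le1,\ 0\le z_2\le z_1^a\}$, $a\ge1$. Fan and Guerre (2015) note that $\mathcal X_2$ violates their assumption. In fact their bias bound is false there. Take the quadratic loss, $s=2$, a kernel $K$ as in their paper, and $\mu(z)=z_1^2$ near the origin. Substitute $z=(hy_1,h^2y_2)$ in the population local linear fit at the origin. As $h\to0$, the fitted slope in $z_2$ tends to the coefficient of $y_2$ in the regression of $y_1^2$ on $(1,y_1,y_2)$, with weight $K(y_1,0)$ on $\{y_1\ge0,\ 0\le y_2\le y_1^2\}$. This coefficient is positive, because $y_2$ has conditional mean $y_1^2/2$. The true slope is zero.

**Example 2: Regression discontinuity.** A rule based on $X$ splits the sample into a control group and a treated group, with M-regression functions $\mu_0,\mu_1$ and counting measures $\nu^0,\nu^1$. The target is $\mu_1(x)-\mu_0(x)$ at a frontier point. For conditional means, weights optimized for the realized design are studied by Armstrong and Kolesár (2018) and Imbens and Wager (2019).

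## 3 Bias and Variance without a Support Condition

### 3.1 Main assumptions

**Assumption R** *(Loss and responses). The loss $\rho$ is convex with right derivative $\psi$, and the $Y_i$ are independent. Let $\Psi_i(t)=-\mathbb E\psi(Y_i-t)$. For some $M\ge1$, all $i$ and all $t,t'\in[-L,L+1]$:*

*(i) $\Psi_i(\mu(X_i))=0$, and $\Psi_i$ has a derivative $f_i$ with*
$$f_i(\mu(X_i))\ge1/M,\qquad f_i(t)\le M,\qquad|f_i(t)-f_i(t')|\le M|t-t'|;$$

*(ii) $\mathbb E\psi^2(Y_i-t)\le M$ and $\mathbb E[\psi(Y_i-t)-\psi(Y_i-t')]^2\le M|t-t'|$.*

**Assumption S** *(Smoothness). $\mu\in\Sigma$.*

For the check loss, $f_i$ is the conditional density and (ii) follows from (i). For the quadratic loss, Assumption R amounts to a bounded conditional variance. It is therefore implied by Assumptions F and E of Fan and Guerre (2015), under which they prove their uniform rates. It also covers expectiles with bounded conditional variance and density.

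Their general loss assumption is local around $\mu(x)$. Ours adds convexity and the increment bound in (ii), and imposes the upper bounds on a fixed interval, but needs no continuity in the covariate. Smoothness is imposed on $\mathbb R^d$ so that derivatives make sense on any support.

### 3.2 The estimator and its error

Let $K(z)=\min\{1,2(1-\max_j|z_j|)_+\}$. For a finite measure $\nu$ and a location $x$, put $d\nu_h(z)=K((z-x)/h)\,d\nu(z)$. The bandwidth is the unique $h\in(0,1)$ such that
$$\max_{|\alpha|\le p}h^{|\alpha|-s}\omega_\alpha(x;\nu_h)=A,\tag{3}$$
where $A=A(d,s,L)$ is fixed in Lemma 6.1. Lemma 6.2 provides a weight function $\gamma$ which balances bias and standard deviation:
$$\sup_{u\in\Sigma}\left|u^{(\pi)}(x)-\int\gamma u\,d\nu_h\right|+\left(\int\gamma^2d\nu_h\right)^{1/2}\le C\omega_\pi(x;\nu).\tag{4}$$

For a mean, one would now apply these weights to the responses. The next result replaces that step for a general loss.

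**Proposition 3.1** *Suppose Assumptions R and S hold. Let $S\subset\{1,\dots,n\}$, $\bar B\ge1$, and let $\Phi_i$, $i\in S$, be known vectors with $\|\Phi_i\|\le1$. Suppose that for each $u\in\Sigma$ there is a $v$ with $\|v\|\le\bar B$ and $u(X_i)=\Phi_i'v$ for all $i\in S$. Then for every $a\in\mathbb R^S$ there is a randomized estimator $\widehat T$, based on $(Y_i)_{i\in S}$, with*
$$\mathbb E\left|\widehat T-\sum_{i\in S}a_i\mu(X_i)\right|\le C\bar B^{3/2}\|a\|.$$

The estimator $\widehat\mu_\pi(x)$ depends on an integer $k\ge1$ and is built as follows.

1. Compute $h$ and $\gamma$ for $\nu=\nu_n/k$.
2. Form disjoint blocks $S_1,\dots,S_k$. Independently across $i$, index $i$ goes to any given block with probability $K((X_i-x)/h)/k$, and is discarded with the remaining probability.
3. Estimate each $\sum_{i\in S_l}\gamma(X_i)\mu(X_i)$ by Proposition 3.1, with independent randomizations. The vectors $\Phi_i$ are built from local polynomials at several scales (Sections 6.1 and 6.3).
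4. Take a median of the $k$ results.

Let $J$ be the smallest integer $J\ge0$ with $\nu_h(\mathbb R^d)(2^{-J}h)^{2s}\le1$, and define
$$B=1+\mathbb I(s>1)\,h^s\sum_{j=1}^Jj^{1/2}2^{j(d-1-2s)/2}.\tag{5}$$

**THEOREM 3.2** *Suppose Assumptions R and S hold, and that*
$$s\le1\quad\text{or}\quad s>(d-1)/2.\tag{6}$$
*Then for every design, every $x\in\mathbb R^d$, $|\pi|\le p$ and $k\ge1$,*
$$\mathbb P\left(\left|\widehat\mu_\pi(x)-\mu^{(\pi)}(x)\right|>C\,\omega_\pi(x;\nu_n/k)\right)\le e^{-k}.\tag{7}$$
*Without (6), the bound holds with $CB^{3/2}$ in place of $C$. When $s=(d-1)/2$, $B^{3/2}\le C(\log2n)^{9/4}$.*

The randomization can be removed by taking a conditional median of $\widehat\mu_\pi(x)$ given the data. This at most doubles the probability in (7).

### 3.3 Optimality and the threshold

The following two-point bound is classical, and is included to show that (7) is sharp.

**Proposition 3.3** *Let $Y_i-\mu(X_i)$ be i.i.d. normal with a fixed mean and unit variance. For every design, $x$, $|\pi|\le p$, $k\ge1$ and every estimator $\widetilde T$,*
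$$\sup_{\mu\in\Sigma}\mathbb P\left(\left|\widetilde T-\mu^{(\pi)}(x)\right|\ge\omega_\pi(x;\nu_n/k)/5\right)>e^{-k}.$$
*If the $X_i$ are i.i.d. with law $P$, the same holds unconditionally with $nP$ in place of $\nu_n$.*

Suitably centered normal errors satisfy Assumption R for means, quantiles and expectiles once $M$ is large enough. Under (6), these problems therefore have the same minimax error, up to constants, at every point of every design. This is no longer so below the threshold.

**THEOREM 3.4** *Let $1<s<(d-1)/2$ and let $\rho$ be the check loss at a level $\alpha\in(0,1)$. There are $M,c>0$, a compact set $\mathcal X\subset[0,1]^d$ of positive volume, points $x_r\in\mathcal X$, sample sizes $n_r\to\infty$ and numbers $\theta_r>0$ with the following properties. Let the $X_i$ be i.i.d. with the uniform law $P$ on $\mathcal X$. Then, for large $r$,*
$$\omega_0(x_r;n_rP)\le n_r^{-c}\theta_r,\qquad\inf_{\widetilde T}\ \sup\ \mathbb P\left(|\widetilde T-\mu(x_r)|\ge\theta_r\right)\ge\tfrac12-o(1),$$
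*where the supremum is over Assumptions R and S. Both statements also hold conditionally on the design, with $\nu_{n_r}$ in place of $n_rP$, for a set of designs whose probability tends to one.*

The theorem concerns the function itself at a support point, and the estimator may know $P$. The conditional densities in the proof are continuous in the covariate. They do not share a Lipschitz constant in the covariate, and we do not study whether such a restriction would move the threshold.

## 4 Random Designs and Uniform Rates

For an i.i.d. design, the same estimator attains the modulus of the unknown design distribution.

**Proposition 4.1** *Suppose (6) holds and the $X_i$ are i.i.d. with an arbitrary law $P$. For every $x$, $|\pi|\le p$ and $k\ge1$, with probability at least $1-e^{-k}$,*
$$\omega_\pi(x;\nu_n/k)\le C\omega_\pi(x;nP/k).$$
*Hence, under Assumptions R and S, the error of $\widehat\mu_\pi(x)$ is at most $C\omega_\pi(x;nP/k)$ with probability at least $1-2e^{-k}$.*

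For uniform results let $n\ge2$. Take a grid of at most $Cn^{d/(s-p)}$ points which comes within $n^{-1/(s-p)}$ of every point of $[0,1]^d$. Let $\widehat\mu^*_\pi(x)$ be the estimator at the grid point nearest to $x$, with $k=\lceil C_0\log n\rceil$ and $C_0=C_0(d,s)$ large enough.

**Proposition 4.2** *Suppose Assumptions R and S hold.*

*(i) Under (6), for every design and with probability at least $1-1/n$,*
$$\left|\widehat\mu^*_\pi(x)-\mu^{(\pi)}(x)\right|\le C\omega_\pi(x;\nu_n/\log n)\quad\text{for all }x\in[0,1]^d,\ |\pi|\le p.$$
*For an i.i.d. design with any law $P$, the same holds unconditionally with $nP$ in place of $\nu_n$.*

*(ii) Let $s$ and $d$ be arbitrary. Let the design be i.i.d. with a bounded density and support $\mathcal X\subset[0,1]^d$. Suppose that $\mathbb P(\|X-x\|\le\epsilon)\ge c_P\epsilon^d$ for some $c_P>0$, all $x\in\mathcal X$ and all $\epsilon\le1$. Then*
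$$\sup_{x\in\mathcal X}\left|\widehat\mu^*_\pi(x)-\mu^{(\pi)}(x)\right|=O_{\mathbb P}\left((\log n/n)^{(s-|\pi|)/(2s+d)}\right).$$

The rate in (ii) is the known one. Its design condition, essentially that of Audibert and Tsybakov (2007), follows from Assumption X. So the estimator loses nothing in rate on regular supports, even where (6) fails.

**Example 1 (Cont'd).** Here $d=2$, so (6) holds for every $s$. Section 6.5 shows that, for $m\ge1$,
$$\omega_\pi(0;mP)\asymp m^{-\frac{s-|\pi|}{2s+1+a+2(a-1)\pi_2}},\tag{8}$$
with constants that also depend on $a$. With $m=n$, this is the minimax rate at the tip for means, quantiles and expectiles. For $a=s=2$, the slope which the local linear fit misses is estimated at the optimal rate $n^{-1/9}$.

**Example 2 (Cont'd).** Suppose both groups satisfy Assumptions R and S and there are at most three forcing variables. The difference of the two estimators has error at most $C\{\omega_0(x;\nu^0/k)+\omega_0(x;\nu^1/k)\}$ with probability at least $1-2e^{-k}$. This covers quantile effects at a frontier of any shape.

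## 5 Conclusion

Under Assumptions R and S, no condition on the covariate is needed to reach the Gaussian benchmark when $s\le1$ or $s>(d-1)/2$. For $1<s<(d-1)/2$ the benchmark is out of reach for quantiles on some supports. Two questions remain open: whether the logarithm at $s=(d-1)/2>1$ is needed, and how to adapt to unknown $s$, $L$ and $M$.

## 6 Proof section

### 6.1 The bandwidth and the local geometry

Partition $[-1,1]^d$ into nested dyadic cubes, those of generation $j\ge0$ having side $2^{1-j}$. Given a function $G$, call a cube of generation $j$ *active* if it meets $\{|G|\le2^{-jp}\}$. The parent of an active cube is active.

**Lemma 6.1** *There is an $A=A(d,s,L)>L$ with the following property. Suppose the derivatives of order $p$ of $G$ are $(s-p)$-Hölder with constant $L$, and $A/2\le\max_{|\alpha|\le p}|G^{(\alpha)}(0)|\le A$. Then generation $j$ has at most $C(j+1)2^{j(d-1)}$ active cubes. If $p=0$, it has none.*

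**Proof.** Put $A_m=(L+1)\Gamma^{p+1-m}$ and $A=2A_0$, where $\Gamma=\Gamma(d,s)$ is large. Let $b_m=\max_{|\alpha|=m}|G^{(\alpha)}(0)|$, and let $m\le p$ be the largest index with $b_m\ge A_m$. It exists by assumption. Then $L$ and all $b_l$, $m<l\le p$, are at most $b_m/\Gamma$. By Taylor's formula,
$$|G^{(\alpha)}(y)-G^{(\alpha)}(0)|\le C(d,s)\,b_m/\Gamma,\qquad|\alpha|=m,\ y\in[-1,1]^d.\tag{9}$$
If $m=0$, then $|G|\ge b_0/2>1$ on the cube and no cube is active. This covers $p=0$.

Let $m\ge1$ and $\ell=2^{-j}$. On the unit sphere, the form $\vartheta\mapsto\partial_\vartheta^mG(0)$ has maximum modulus at least $c(d,s)b_m$ and Lipschitz constant at most $C(d,s)b_m$. By (9), for large $\Gamma$ there is a spherical cap of fixed radius such that $\partial_\vartheta^mG$ has no zero in $[-1,1]^d$ for $\vartheta$ in the cap. By Rolle's theorem, $G$ has at most $m$ monotone pieces on each segment of the cube with such a direction. Since $|G|\le C$, the integral of $|\partial_\vartheta G|/(|G|+\ell^p)$ over a piece is at most $C(j+1)$. Integrating over parallel segments and averaging over the cap gives
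$$\int_{[-1,1]^d}\frac{\|\nabla G\|}{|G|+\ell^p}\le C(j+1).\tag{10}$$

Now let $Q$ be active in generation $j$, with $y_0\in Q$ and $|G(y_0)|\le\ell^p$. In the rest of the proof, constants depend only on $(d,s)$. By (9),
$$\Lambda:=\max_{1\le|\alpha|\le p}\ell^{|\alpha|}|G^{(\alpha)}(y_0)|\ge\ell^mb_m/2\ge\Gamma(L+1)\ell^p/2.$$
Let $q$ be the Taylor polynomial of degree $p$ of $G$ at $y_0$. On $Q$,
$$|G|+\ell^p\le C\Lambda,\qquad\|\nabla G-\nabla q\|\le CL\ell^{s-1}\le C\Lambda/(\Gamma\ell).$$
By equivalence of norms on polynomials modulo constants, the average of $\|\nabla q\|$ over $Q$ is at least $c\Lambda/\ell$. So for large $\Gamma$, $Q$ contributes at least $c\ell^{d-1}$ to the integral in (10). The count follows. □

**Lemma 6.2** *For any finite measure $\nu$ and any $x$, equation (3) has a unique solution $h\in(0,1)$. Moreover:*

*(i) $\omega_\pi(x;\nu_h)\le C\omega_\pi(x;\nu)$, and some $\gamma\in L^2(\nu_h)$ satisfies (4).*

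*(ii) Let $W=x+[-h,h]^d$. There are a Borel map $\Phi$ from $W$ to the unit ball of a Euclidean space and a function $r\ge0$ with $\int r^2d\nu_h\le4$ such that every $u\in\Sigma$ has a $v$ with*
$$\|v\|\le CB,\qquad|u-\Phi'v|\le Cr\ \text{ on }W.$$

**Proof.** The measure $\nu_h$ is nondecreasing in $h$ and continuous in total variation. Since $|g|\le L$ on $\Sigma$, rescaling $g$ gives $\omega_\alpha(x;\nu_h)\le(1+L^2\|\nu_h-\nu_{h'}\|_{TV})^{1/2}\omega_\alpha(x;\nu_{h'})$. So the left side of (3) is continuous and strictly decreasing. By (2) it diverges as $h\to0$ and is at most $L<A$ at $h=1$. This gives $h$.

(i) Let $g\in\Sigma$ with $\int g^2d\nu_h\le1$, and put $G(y)=h^{-s}g(x+hy)$. By (3) and the symmetry of $\Sigma$, $|G^{(\alpha)}(0)|\le A$ for $|\alpha|\le p$. Hence $G$ has Hölder norm at most $C$ on $[-1,1]^d$. As $h\le1$, the function $\widetilde g=g\,\chi((\cdot-x)/h)$ belongs to $C\Sigma$. It has the same derivatives as $g$ at $x$, and $\int\widetilde g^2d\nu\le\int g^2d\nu_h\le1$. Thus $\bar\omega:=\omega_\pi(x;\nu_h)\le C\omega_\pi(x;\nu)$.

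In $L^2(\nu_h)\times\mathbb R$, the convex set $\{(u,u^{(\pi)}(x)):u\in\Sigma\}$ is disjoint from the open convex set $O=\{(y,t):\|y\|_{L^2}<1,\ t>\bar\omega\}$. By the Hahn–Banach theorem there is a nonzero pair $(\gamma,\lambda)$ with
$$\lambda u^{(\pi)}(x)-\langle\gamma,u\rangle\le\lambda t-\langle\gamma,y\rangle,\qquad u\in\Sigma,\ (y,t)\in O.$$
Letting $t\to\infty$ shows that $\lambda\ge0$, and taking $u=0$ rules out $\lambda=0$. With $\lambda=1$ we get $u^{(\pi)}(x)-\langle\gamma,u\rangle+\|\gamma\|_{L^2}\le\bar\omega$. Symmetry gives (4).

(ii) By (3), we can choose $g$ as above so that $G$ satisfies the conditions of Lemma 6.1. Transport the dyadic cubes to $W$, and set $r=|g|+(2^{-J}h)^s$. Then $\int r^2d\nu_h\le4$.

For $z\in W$, let $j(z)$ be the smaller of $J$ and the first generation in which the cube containing $z$ is not active. Let $u_j$ be the function equal, on each cube of generation $j$, to the Taylor polynomial of degree $p$ of $u$ at its center. Then
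$$|u(z)-u_{j(z)}(z)|\le C(2^{-j(z)}h)^s\le Cr(z).$$
The last step is clear if $j(z)=J$. Otherwise $|g(z)|>h^s2^{-j(z)p}\ge(2^{-j(z)}h)^s$.

Write $u_{j(z)}=u_0+\sum_{j=1}^J\mathbb I(j\le j(z))(u_j-u_{j-1})$. The $j$th term lives on the cubes of generation $j$ with an active parent. There are at most $Cj2^{j(d-1)}$ of these, and none if $s\le1$. On such a cube $Q$, with center $z_Q$, the term is a polynomial bounded by $C(2^{-j}h)^s$. Its coefficients on $U((z-z_Q)/(2^{-j}h))$ obey the same bound.

Stack these monomial vectors, each multiplied by $\mathbb I(z\in Q)$ and a normalizing constant, into $\varphi_j(z)$ with $\|\varphi_j\|\le1$. The $j$th term is then $\varphi_j'v_j$ with $\|v_j\|\le CB_j$, where $B_0=1$ and $B_j=h^sj^{1/2}2^{j(d-1-2s)/2}$. Only $j=0$ occurs if $s\le1$, so $B=\sum_jB_j$ in all cases. Take $\Phi=((B_j/B)^{1/2}\varphi_j)_j$ and $v=((B/B_j)^{1/2}v_j)_j$. □

### 6.2 Proposition 3.1

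We first record the properties of the leave-one-out ridge smoother.

**Lemma 6.3** *Let $\mathbf\Phi$ be a matrix whose rows have norm at most one, and let $\lambda\ge1$. There is a square matrix $H$ with zero diagonal such that $\|H\|\le1+1/\lambda$, every row of $H$ has squared norm at most $1/\lambda$, and $\|(I-H)\mathbf\Phi\|\le\lambda^{1/2}$.*

**Proof.** Let $G=\mathbf\Phi\mathbf\Phi'(\mathbf\Phi\mathbf\Phi'+\lambda I)^{-1}$, let $G_0$ be its diagonal part, and put $H=(I-G_0)^{-1}(G-G_0)$. The eigenvalues of $G$ and $G_0$ lie in $[0,1]$, so $\|G-G_0\|\le1$. Jensen's inequality for the concave map $t\mapsto t/(t+\lambda)$ gives $G_{ii}\le1/(1+\lambda)$, which proves the first bound. Since $(G^2)_{ii}\le G_{ii}$, row $i$ of $H$ has squared norm at most $G_{ii}/(1-G_{ii})\le1/\lambda$. Finally, $I-H=(I-G_0)^{-1}(I-G)$ and $\|(I-G)\mathbf\Phi\|\le\sup_{t\ge0}\lambda t/(t^2+\lambda)=\lambda^{1/2}/2$. □

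The next lemma uses a fraction of the observations to shrink the weight vector by a fixed factor. We identify $\mu$ with the vector of the $\mu_i=\mu(X_i)$, restricted to the relevant indices.

**Lemma 6.4** *In the setting of Proposition 3.1, let $\epsilon_0=1/(4M^2)$ and $\kappa=\epsilon_0/4$. Fix $R\subset S$ and a nonzero $a\in\mathbb R^R$. There is a procedure which draws $R^+\subset R$ independently of the responses, keeping each index with probability $(1-\kappa)^2$, reads only the $Y_i$ with $i\in R\setminus R^+$, and returns $T\in\mathbb R$ and $a^+\in\mathbb R^{R^+}$ with*
$$\mathbb E\|a^+\|\le(1-\epsilon_0/2)\|a\|,\qquad\mathbb E\left|T+(a^+)'\mu-a'\mu\right|\le C\bar B^{3/2}\|a\|.$$

**Proof.** By scaling, assume $\|a\|=1$. Let
$$\lambda_j=2^j\lambda_0,\qquad t_j=\lambda_j^{-3/4},$$
where $\lambda_0\ge1$ is such that $t_0\le\epsilon_0$. It will be fixed in Step 5, and until then no constant depends on it.

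*Step 1: a weighted pilot.* Draw independent Bernoulli($\kappa$) variables $\xi_i^0$, $i\in R$. Let $\widetilde\mu$ minimize $\sum_i\xi^0_i|a_i|\rho(Y_i-u_i)$ over the compact convex set of vectors $(u(X_i))_{i\in R}$, $u\in\Sigma$. Put $e=\mu-\widetilde\mu$ and $D=\sum_{i\in R}|a_i|e_i^2$. We claim that
$$\mathbb ED\le C\bar B.\tag{11}$$

Let $\ell_i(t)=\xi_i^0|a_i|\{\rho(Y_i-t)-\rho(Y_i-\mu_i)\}$ for $|t|\le L$. We have $f_i\ge0$, and $f_i\ge1/(2M)$ within $2\epsilon_0$ of $\mu_i$. Therefore
$$\mathbb E\ell_i(t)=\kappa|a_i|\int_{\mu_i}^t\Psi_i\ge c|a_i|(t-\mu_i)^2.$$
Since $\sum_i\ell_i(\widetilde\mu_i)\le0$, it follows that $cD\le\sup_{u\in\Sigma}\sum_i(\mathbb E\ell_i-\ell_i)(u(X_i))$.

The function $\ell_i$ is Lipschitz with constant $|a_i|\Lambda_i$, where $\Lambda_i=\max_\pm|\psi(Y_i\pm L)|$ and $\mathbb E\Lambda_i^2\le2M$. Symmetrize with independent signs $\varepsilon_i$. By the contraction inequality (Ledoux and Talagrand, 1991, Section 4.2), the expected supremum of $\sum_i\varepsilon_i\ell_i(u(X_i))$ is at most that of $\sum_i\varepsilon_i|a_i|\Lambda_iu(X_i)$. Hence
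$$c\,\mathbb ED\le2\bar B\,\mathbb E\Big\|\sum_i\varepsilon_i|a_i|\Lambda_i\Phi_i\Big\|\le2\bar B(2M)^{1/2},$$
which is (11).

Let $R_1=\{i\in R:\xi_i^0=0\}$ and $\bar a_i=a_i\mathbb I(|a_i|\le1/\lambda_0)$ for $i\in R_1$. The truncated coordinates of $a$ have $\ell^1$ norm at most $\lambda_0$. The random thinning, once divided by $1-\kappa$, is unbiased with variance at most $L^2$. So
$$\mathbb E\left|a'\mu-(1-\kappa)^{-1}\bar a'\mu\right|\le L(\lambda_0+1).\tag{12}$$
From now on vectors are indexed by $R_1$, and $\mathbb E_1$ is the expectation given Step 1. Under $\mathbb E_1$, the vector $e$ is fixed and the $Y_i$, $i\in R_1$, keep their law.

*Step 2: the correction.* Let $H_j$ be the matrix of Lemma 6.3 for the rows $\Phi_i'$, $i\in R_1$, and $\lambda=\lambda_j$. Then
$$r_j:=e-H_je\quad\text{satisfies}\quad\|r_j\|\le2\bar B\lambda_j^{1/2}.\tag{13}$$
Define the score and its difference quotients,
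$$Z_i=\psi(Y_i-\widetilde\mu_i),\qquad\widehat f_{ij}=\{Z_i-\psi(Y_i-\widetilde\mu_i-t_j)\}/t_j.$$
If $\bar a_i\ne0$, let $j(i)$ be the largest $j\ge0$ with $|\bar a_i|\le1/\lambda_j$, so that $|\bar a_i|^{3/4}\le t_{j(i)}\le2|\bar a_i|^{3/4}$. For such $i$ put $\Delta_{i0}=\widehat f_{i0}$ and $\Delta_{ij}=\widehat f_{ij}-\widehat f_{i,j-1}$ for $1\le j\le j(i)$. In all other cases put $\Delta_{ij}=0$.

The mean $\mathbb E_1\widehat f_{ij}$ is the average of $f_i$ over $[\widetilde\mu_i,\widetilde\mu_i+t_j]$. Assumption R thus gives
$$0\le\mathbb E_1\Delta_{i0}\le M,\qquad|\mathbb E_1\Delta_{ij}|\le Ct_j\ \ (j\ge1),\qquad\mathbb E_1\Delta_{ij}^2\le C/t_j\ \ (j\ge0).\tag{14}$$

Draw new independent Bernoulli($\kappa$) variables $\xi_i$, $i\in R_1$, and set
$$w_i=\frac{\xi_i\bar a_i}{M\kappa},\qquad V_j=(w_i\Delta_{ij})_{i\in R_1},\qquad b=H_0'(\bar a-V_0)-\sum_{j\ge1}H_j'V_j.$$
Only finitely many $V_j$ are nonzero. Substituting $H_je=e-r_j$ in $b'e$ gives the identity
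$$\bar a'e-w'Z-b'e=\bar a'r_0-\mathcal E-\sum_{j\ge0}V_j'r_j,\qquad\mathcal E=\sum_{i:\bar a_i\ne0}w_i\left(Z_i-\widehat f_{i,j(i)}e_i\right).\tag{15}$$

*Step 3: the error in (15).* Since $\mathbb E_1Z_i=\Psi_i(\mu_i)-\Psi_i(\widetilde\mu_i)$, we have
$$|\mathbb E_1(Z_i-\widehat f_{i,j(i)}e_i)|\le M|e_i|(|e_i|+t_{j(i)}).$$
The summands of $\mathcal E$ are independent, and $|\bar a_i|^{7/4}|e_i|\le|\bar a_i|e_i^2+|\bar a_i|^{5/2}$. Therefore
$$|\mathbb E_1\mathcal E|\le C(1+D),\qquad\operatorname{Var}_1\mathcal E\le C\sum_i\left(\bar a_i^2+|\bar a_i|^{5/4}e_i^2\right)\le C(1+D).$$

By (13) and (14), $|\bar a'r_0|+|\mathbb E_1V_0'r_0|\le C\bar B\lambda_0^{1/2}$. For $j\ge1$,
$$|\mathbb E_1V_j'r_j|\le Ct_j\|r_j\|\le C\bar B\lambda_j^{-1/4}.$$
The coordinates of $V_j$ are independent and vanish unless $|\bar a_i|\le1/\lambda_j$. So for all $j\ge0$,
$$\operatorname{Var}_1(V_j'r_j)\le C\lambda_j^{-2}t_j^{-1}\|r_j\|^2\le C\bar B^2\lambda_j^{-1/4}.$$
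Summing the geometric series and using (11), we obtain
$$\mathbb E|\bar a'e-w'Z-b'e|\le C\bar B\lambda_0^{1/2}.\tag{16}$$

*Step 4: the size of $b$.* If $V$ has independent coordinates, Lemma 6.3 gives
$$(\mathbb E_1\|H_j'V\|^2)^{1/2}\le(1+1/\lambda_j)\|\mathbb E_1V\|+\Big(\lambda_j^{-1}\sum_i\operatorname{Var}_1V_i\Big)^{1/2}.$$
For $V=V_j$ with $j\ge1$, (14) bounds the right side by $Ct_j+C(\lambda_jt_j)^{-1/2}\le C\lambda_j^{-1/8}$.

For $j=0$ and $V=\bar a-V_0$, the variance term is at most $C\lambda_0^{-1/8}$. The mean has coordinates $\bar a_i(1-\mathbb E_1\Delta_{i0}/M)$. The factor in parentheses lies in $[0,1]$. When $\bar a_i\neq0$ and $|e_i|\le\epsilon_0$, we have $\mathbb E_1\Delta_{i0}\ge1/(2M)$, and the factor is at most $1-2\epsilon_0$. The other coordinates satisfy $\sum_i\bar a_i^2\,\mathbb I(|e_i|>\epsilon_0)\le D/(\lambda_0\epsilon_0^2)$. Altogether,
$$(\mathbb E_1\|b\|^2)^{1/2}\le1-2\epsilon_0+C\lambda_0^{-1/8}+C(D/\lambda_0)^{1/2}.\tag{17}$$

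*Step 5: moving $b$ to the unread observations.* Take $\lambda_0=C_1\bar B$. By (11), the constant $C_1$ can be chosen so that the right side of (17) has expectation at most $1-\epsilon_0$. Let $R^+=\{i\in R_1:\xi_i=0\}$ and $b_i^+=(1-\xi_i)b_i/(1-\kappa)$, so that $b^+$ is supported on $R^+$.

Condition on Step 1 and on all the responses. As the $H_j$ have zero diagonals, we can write $b_l=\bar b_l+\sum_{i\ne l}(\xi_i-\kappa)N_{il}$ with $\bar b_l$ and $N_{il}$ fixed. Also,
$$(b^+-b)'e=-(1-\kappa)^{-1}\sum_l(\xi_l-\kappa)b_le_l.$$
The variables $\xi_l-\kappa$ and $(\xi_i-\kappa)(\xi_l-\kappa)$, $i<l$, are orthogonal, and $|e_l|\le2L$. So the conditional second moment of $(b^+-b)'e$ is at most
$$C\Big(\|\bar b\|^2+\kappa(1-\kappa)\sum_{i\ne l}N_{il}^2\Big).$$
The expression in parentheses is the conditional mean of $\|b\|^2$. Hence $\mathbb E|(b^+-b)'e|\le C$ by (17).

Finally, return
$$a^+=\frac{b^+}{1-\kappa},\qquad T=\frac{(\bar a-b^+)'\widetilde\mu+w'Z}{1-\kappa}.$$
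These use only responses with $\xi_i^0=1$ or $\xi_i=1$. We have $\mathbb E\|a^+\|\le(1-\epsilon_0)/(1-\kappa)^2\le1-\epsilon_0/2$. Moreover,
$$(1-\kappa)\{T+(a^+)'\mu\}-\bar a'\mu=(w'Z+b'e-\bar a'e)+(b^+-b)'e.$$
Together with (12) and (16), this proves the error bound. □

**Proof of Proposition 3.1.** Start from $(S,a)$ and apply Lemma 6.4 repeatedly, each time to the output $(R^+,a^+)$ of the previous round. Stop when the weight vector is zero. This happens after finitely many rounds almost surely, since each remaining index leaves with a fixed positive probability in each round.

Given the past, the unread responses keep their law, so the lemma applies conditionally. After $m$ rounds the weights have expected norm at most $(1-\epsilon_0/2)^m\|a\|$. Let $\widehat T$ be the sum of the outputs $T$. The errors telescope, and
$$\mathbb E|\widehat T-a'\mu|\le C\bar B^{3/2}\|a\|\sum_{m\ge0}(1-\epsilon_0/2)^m.\qquad\square$$

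### 6.3 Theorem 3.2

Apply Lemma 6.2 with $\nu=\nu_n/k$, and write $\omega=\omega_\pi(x;\nu)$. For any function $\varphi$, the block sum $S_l[\varphi]=\sum_{i\in S_l}\varphi(X_i)$ has mean $\int\varphi\,d\nu_h$ and variance at most $\int\varphi^2d\nu_h$.

In block $l$ take $\Phi_i=2^{-1/2}(\Phi(X_i),\mathbf e_i)$, where the $\mathbf e_i$ are orthonormal. The added coordinates represent the remainders $u(X_i)-\Phi(X_i)'v$ of Lemma 6.2(ii). So Proposition 3.1 applies with $\bar B_l=C(B+S_l[r^2]^{1/2})$. Given the blocks, the resulting estimators $\widehat T_l$ are independent and
$$\mathbb E\left[|\widehat T_l-S_l[\gamma\mu]|\ \big|\ S_1,\dots,S_k\right]\le C\bar B_l^{3/2}S_l[\gamma^2]^{1/2}.\tag{18}$$

Let $q=(12e)^{-12}$, and consider six types of failure of block $l$.

- Types 1 to 4: $S_l[(\gamma\mu)_+]$ or $S_l[(\gamma\mu)_-]$ is more than $C_2\omega$ above, or more than $C_2\omega$ below, its mean.
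- Type 5: $S_l[\gamma^2/\omega^2+r^2]>C_2$.
- Type 6: $|\widehat T_l-S_l[\gamma\mu]|$ exceeds $1/q$ times the right side of (18).

By (4) and the Chebyshev and Markov inequalities, each type has probability at most $q$ for $C_2$ large. In a block without failure, $|\widehat T_l-\mu^{(\pi)}(x)|\le CB^{3/2}\omega$.

We use the negative association of balls in bins (Dubhashi and Ranjan, 1998). If balls are placed independently, each with its own probabilities, and the $F_l\ge0$ are functions of the contents of distinct bins, all nondecreasing or all nonincreasing, then $\mathbb E\prod_lF_l\le\prod_l\mathbb EF_l$. Hence, for each of the first five types, $m$ given blocks all fail in that way with probability at most $q^m$. The same holds for type 6 by conditional independence.

If the median has error larger than $CB^{3/2}\omega$, at least $k/2$ blocks fail, and at least $k/12$ of them fail in the same way. This has probability at most $6\cdot2^kq^{k/12}\le e^{-k}$.

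Under (6), formula (5) and $h\le1$ give $B\le C$. In general $J\le C\log2n$, so $B\le C(\log2n)^{3/2}$ when $2s=d-1$. □

### 6.4 Proposition 3.3 and Theorem 3.4

**Proof of Proposition 3.3.** Write $\omega$ for the modulus in the statement. Dividing a near maximizer in (1) by 4 gives $g\in\Sigma$ with $g^{(\pi)}(x)\ge\omega/5$ and $V:=\sum_ig(X_i)^2\le k/16$. Any test between $\mu=g$ and $\mu=-g$ has average error at least $\mathsf T(V^{1/2})$, where $\mathsf T$ is the standard normal upper tail. For a standard normal $Z$ and $t\ge0$, Jensen's inequality gives
$$\mathsf T(t)=\tfrac12e^{-t^2/2}\,\mathbb Ee^{-t|Z|}\ge\tfrac12e^{-t^2/2-0.8t}.$$
So $\mathsf T(k^{1/2}/4)\ge\frac12e^{-k/4}>e^{-k}$. For a random design we have $\mathbb EV\le k/16$ instead, and we use the convexity of $V\mapsto\mathsf T(V^{1/2})$. □

**Proof of Theorem 3.4.** We compare two mixtures over random signs, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Constants may depend on $\alpha$, and $r$ is large throughout.

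*The support.* Let $\beta=\min(1,s-1)$. Choose $0<\eta<1/14$ with $4\eta+2s\eta/\beta+s/(d-1)<1/2$. Put $N=2^{r(d-1)}$ and
$$h=N^{-2\eta/\beta},\quad w=N^{-1/2+2\eta},\quad\theta_r=\theta=N^{-1/2+\eta},\quad t=N^{-3\eta},\quad\epsilon=\theta/t.$$
Use coordinates $z=(y,z_d)$ centered at $(1/r,1/2,\dots,1/2)$. Let $y_1,\dots,y_N$ be the points of $2^{-r}h\{1,\dots,2^r\}^{d-1}$. The set $\mathcal X^{(r)}$ is the union of the following disjoint closed cubes:

- for each $l$, a *pair* of small cubes of side $N^{-2}$ centered at $(y_l,0)$ and $(y_l,w)$;
- one more small cube centered at $x_r=(0,w)$;
- an *anchor* cube of side $N^{-2+1/d}$ centered at $(0,0)$.

Let $\mathcal X$ be the closure of the union of the $\mathcal X^{(r)}$ over large $r$, and let $n_r=\lceil\mathrm{vol}(\mathcal X)N^{2d}\rceil\le N^{2d}$. The expected number of design points is in $[1,2]$ for a small cube, and in $[N,2N]$ for the anchor.

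Call a design *typical* if each small cube has at most $\log N$ points, the anchor has between $N/2$ and $3N$, and at least $N/4$ pairs have both cubes occupied. This has probability tending to one. The first two conditions follow from binomial tail bounds. For the third, each small cube is empty with probability at most $1/e<3/8$, these events are negatively correlated, and Chebyshev's inequality applies.

*The modulus.* Let $\nu$ be $n_rP$ or the counting measure of a typical design, and let $g\in\Sigma$ with $\int g^2d\nu\le1$. Since $s>1$, $g$ is Lipschitz and $\partial g/\partial z_d$ is $\beta$-Hölder. The anchor gives $|g(0,0)|\le CN^{-1/2}$. Some pair $l$ has $\nu$-mass at least one on each cube and contributes at most $4/N$ to the integral. For this pair, $|g(y_l,0)|+|g(y_l,w)|\le CN^{-1/2}$. Comparing the vertical increments of $g$ above $0$ and above $y_l$ gives
$$|g(x_r)|\le C(N^{-1/2}+wh^\beta)\le CN^{-\eta}\theta.$$
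Thus $\omega_0(x_r;\nu)\le n_r^{-\eta/(4d)}\theta$.

*The hypotheses.* For $\sigma\in\{-1,1\}^N$ and $\tau=\pm1$, let
$$\mu_{\sigma,\tau}(z)=\chi(10r^2z)\Big\{\epsilon\sum_l\sigma_l\,\chi\big(2^r(y-y_l)/h\big)+\tau\theta z_d/w\Big\}.$$
Its Hölder norm is at most $Cr^{2(p+1)}\{\epsilon(2^r/h)^s+\theta/w\}$, which tends to zero by the choice of $\eta$. So $\mu_{\sigma,\tau}\in\Sigma$. It equals $\sigma_l\epsilon+\tau\theta z_d/w$ on pair $l$, equals $\tau\theta z_d/w$ on the other two cubes of $\mathcal X^{(r)}$, and vanishes on the rest of $\mathcal X$. In particular $\mu_{\sigma,\tau}(x_r)=\tau\theta$.

Fix a distribution function $F_0$ with $F_0(0)=\alpha$ and a positive Lipschitz density $f_0$ which equals a constant $c_0$ on $[-2,2]$. Let $\phi$ be smooth, supported in $[-2,2]$ and equal to 1 on $[-1,1]$. For $z$ in pair $l$, put $v=tz_d/w$, so that $|v|\le2t$, and give $Y$ the conditional distribution function
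$$F(u|z)=F_0(u)-c_0\sigma_l\left\{\epsilon(1-v^2)\phi(u)+\tau vu\,\phi(u/t)\right\}.$$
For $|u|\le t$,
$$F(u|z)-\alpha=c_0\{u(1-\sigma_l\tau v)-\sigma_l\epsilon(1-v^2)\}.$$
This vanishes at $u=\sigma_l\epsilon+\tau v\epsilon=\mu_{\sigma,\tau}(z)$, a point of $[-t,t]$ because $\epsilon/t\to0$. For $z$ outside the pairs take $F(u|z)=F_0(u)-c_0\mu_{\sigma,\tau}(z)\phi(u)$, which also has the required quantile.

On pair $l$ the density is $f_0\{1-\sigma_l(a_z+\tau b_z)\}$, where
$$a_z(u)=\epsilon(1-v^2)\phi'(u),\qquad b_z(u)=v\{\phi(u/t)+(u/t)\phi'(u/t)\}.$$
We have $|a_z|+|a_z'|\le C\epsilon$, $|b_z|\le Ct$, $|b_z'|\le C$ and $\|b_z\|_{L^2(F_0)}\le Ct^{3/2}$. So all these laws are well defined and satisfy Assumption R with a fixed $M$.

*The distance between the mixtures.* Fix a typical design and draw $\sigma$ uniformly. Given $\tau$, different pairs are independent. Consider a pair with $m\le2\log N$ observations, and write $a_i=a_{X_i}(Y_i)$ and $b_i=b_{X_i}(Y_i)$. Its mixture density with respect to $F_0^{\otimes m}$ is
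$$q_\tau=\frac12\sum_{\sigma_l=\pm1}\prod_{i=1}^m\{1-\sigma_l(a_i+\tau b_i)\}\ge(1-Ct)^m\ge\frac12.$$
Expanding the products gives
$$q_1-q_{-1}=2\sum_{I,I'}\prod_{i\in I}a_i\prod_{i\in I'}b_i,$$
where the sum is over disjoint sets $I,I'$, both of odd size. The norm of this difference in $L^2(F_0^{\otimes m})$ is at most
$$2\sinh(Cm\epsilon)\sinh(Cmt^{3/2})\le Cm^2\epsilon t^{3/2}.$$
The squared Hellinger distance for the pair is therefore at most $Cm^4\epsilon^2t^3$.

An observation outside the pairs contributes at most $C\mu_{\sigma,\tau}(X_i)^2$. This is at most $CN^{-2}$ in the anchor, at most $C\theta^2$ in the cube of $x_r$, and zero elsewhere. Squared Hellinger distances are subadditive over products, and $N\epsilon^2t^3=N^{-\eta}$. So the squared distance between the mixtures for $\tau=1$ and $\tau=-1$ is at most
$$C\left(N^{-\eta}\log^4N+N^{-1}+\theta^2\log N\right)\to0.$$
An estimator with error below $\theta$ identifies $\tau$. Averaged over $(\sigma,\tau)$, any estimator thus has error at least $\theta$ with probability at least $1/2-o(1)$, uniformly over typical designs. Integrating over the design gives the unconditional statement. □

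### 6.5 Propositions 4.1 and 4.2, and Example 1

**Proof of Proposition 4.1.** If $k>n$, the claim follows from (2). Otherwise take $k$ disjoint sets of $m$ indices each, with $n/(2k)\le m\le n/k$. Apply Lemma 6.2 to $\nu=mP$. Then $B\le C$ by (6), and $\omega:=\omega_\pi(x;mP)\le2^{1/2}\omega_\pi(x;nP/k)$.

Let $I$ be one of these sets, with counting measure $\nu^I$, and put $I[\varphi]=\sum_{i\in I}K((X_i-x)/h)\varphi(X_i)$. This sum has mean $\int\varphi\,d\nu_h$ and variance at most $\int\varphi^2d\nu_h$. If $u\in\Sigma$ and $\int u^2d\nu^I\le1$, then $|I[\gamma u]|\le I[\gamma^2]^{1/2}$. Comparing $I[\gamma u]$ with $\int\gamma u\,d\nu_h$ through Lemma 6.2(ii), and using (4), we get
$$\omega_\pi(x;\nu^I)\le C\omega+I[\gamma^2]^{1/2}+C\Big\|I[\gamma\Phi]-\int\gamma\Phi\,d\nu_h\Big\|+CI[|\gamma|r]+C\int|\gamma|r\,d\nu_h.$$
By the Cauchy–Schwarz inequality, the right side has mean at most $C\omega$.

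So, for a suitable $C_3$, each set satisfies $\omega_\pi(x;\nu^I)\le C_3\omega$ except with probability $(2e)^{-2}$. By independence, at least half of the sets do so, except with probability $2^k(2e)^{-k}=e^{-k}$. On that event, any $g\in\Sigma$ with $\int g^2d\nu_n\le k$ has $\int g^2d\nu^I\le2$ for one of these sets. Hence $g^{(\pi)}(x)\le2^{1/2}C_3\omega$. □

**Proof of Proposition 4.2.** (i) A union bound extends Theorem 3.2, and Proposition 4.1 for a random design, to all grid points and all $\pi$. Between $x$ and its grid point, every $u^{(\pi)}$ with $u\in\Sigma$ changes by at most $C/n$, and so does the modulus. By (2) this is absorbed in the bound, and $k$ may be replaced by $\log n$.

(ii) Here constants may depend on the design distribution. Let $h_n=(k/n)^{1/(2s+d)}$, so that $nh_n^d/\log n\to\infty$. Consider the grid points $x$ within $1/n$ of $\mathcal X$. On the unit ball, $h_n^{-d}$ times the law of $(X-x)/h_n$ has density at most $C$ and, for large $n$, mass at least $c$. By compactness, the volume of $\{y:\|y\|\le1,\ |U(y)'b|\le\delta\}$ tends to zero with $\delta$, uniformly over $\|b\|=1$. Hence the Gram matrix of $U$ under this measure has eigenvalues at least $c$.

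Bernstein's inequality and a union bound show that, with probability tending to one, for all these $x$ and all $b$,
$$\sum_{i:\|X_i-x\|\le h_n}\left\{U\left((X_i-x)/h_n\right)'b\right\}^2\ge cnh_n^d\|b\|^2.$$
In the same way, for any fixed $C'$, each ball of radius $C'h_n$ around these points contains $O(nh_n^d)$ observations.

Let $g\in\Sigma$ with $\int g^2d\nu_n\le k$, and write its Taylor polynomial at $x$ as $U((\cdot-x)/h_n)'b$. Then $nh_n^d\|b\|^2\le C(k+nh_n^{d+2s})$, so $\|b\|\le Ch_n^s$. Thus $\omega_\pi(x;\nu_n/k)\le Ch_n^{s-|\pi|}$ for all $\pi$.

Equation (3) and Lemma 6.2(i) now give $h\le Ch_n$. Consequently $\nu_h(\mathbb R^d)h^{2s}\le Cnh_n^{d+2s}/k\le C$, and $J$ and $B$ are bounded. The general bound of Theorem 3.2 and the argument of (i) complete the proof. □

**Proof of (8).** Let $b=m^{-1/\{2s+1+a+2(a-1)\pi_2\}}$. For small $c$, the function $g(z)=cb^s(z/b)^\pi\chi(z/b)$ belongs to $\Sigma$. On $\mathcal X_a$ it is bounded by $cb^{s+(a-1)\pi_2}$ and vanishes outside a set of area $b^{1+a}$. So $m\int g^2dP\le1$, and $\omega_\pi(0;mP)\ge cb^{s-|\pi|}$.

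For the converse, choose a smooth function $\zeta$, compactly supported in the interior of $\mathcal X_a$, with $\int\zeta q=q(0)$ for all polynomials $q$ of degree at most $p$. A bump times a suitable polynomial will do. The map $y\mapsto(by_1,b^ay_2)$ sends $\mathcal X_a$ into itself. If $g\in\Sigma$ and $m\int g^2dP\le1$, Taylor's formula gives
$$g^{(\pi)}(0)=\int\zeta(y)\,g^{(\pi)}(by_1,b^ay_2)\,dy+O(b^{s-|\pi|}).$$
By integration by parts and the Cauchy–Schwarz inequality, the integral is at most $Cb^{-\pi_1-a\pi_2-(1+a)/2}m^{-1/2}=Cb^{s-|\pi|}$. □
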